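# Minimal Constraint Networks with Few Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint network is minimal if all its tuples take part in solutions. Gottlob proved that finding a solution to such a network is NP-hard, using networks with exponentially many solutions. We ask how many solutions hardness requires. For each fixed arity $k\ge2$, we show that, unless NP = RP, the problem remains intractable for networks with $v$ variables and only $O(k2^k\log v)$ solutions. Two domain values suffice for $k\ge 3$, and three for $k=2$. A minimal network with $s$ solutions can be solved in time $2^{2^{s/2^{k-2}}}$ times a polynomial. Under the randomized Exponential Time Hypothesis, the top exponent is optimal within a factor $O(k)$. The same bounds hold, under the deterministic hypotheses, for deciding whether a relation with $s$ tuples is $k$-decomposable. Finally, if each tuple is labelled with the number of solutions extending it, then singly exponential time in $s$ suffices.

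## 1. Introduction

We study how the complexity of minimal constraint networks depends on their number of solutions. We treat the search for a solution first, and then structure identification and networks that store counts.

### 1.1 Minimal networks and their solution sets

A complete $k$-ary network is *minimal* if each of its relations is a projection of its solution set [18]. Such a network tells us which assignments to $k$ variables extend to solutions. Nevertheless, Gottlob [8] showed that no polynomial-time algorithm finds a solution unless P = NP. Escamocher and O'Sullivan [7] sharpened this to three domain values for $k=2$ and two values for $k\geq3$. Abramsky, Gottlob, and Kolaitis [1] and Ham and Jackson [11] proved related results for robust satisfiability over fixed constraint languages.

Gottlob's reduction achieves minimality by multiplying solutions. For $k=2$, every model of a formula with $n$ atoms gives rise to at least $16^n$ of them. This suggests a question which, to our knowledge, has not been considered:

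> *Is a minimal network easy to solve when it has few solutions?*

In database terms, a table with few rows has been decomposed without loss into its $k$-column projections, and we want one row back.

One cannot obtain hard instances merely by thinning out the solution set of a hard network. For example, $\{000,011,101,110\}$ has the same binary projections as $\{0,1\}^3$, so joining these projections restores all eight tuples. We need a small relation whose projections exclude every other tuple and still do not give away a row.

### 1.2 Computing one of few solutions

We show that logarithmically many solutions suffice for intractability. Put
$$c_k=k\,2^{k+9}.$$
Unless NP = RP, no polynomial-time algorithm solves minimal $k$-ary networks with $v$ variables and at most $c_k\log v$ solutions (Theorem 3.2). This holds for the optimal domain sizes of [7].

In the other direction, a minimal network with $s$ solutions can be solved in time $2^{2^{s/2^{k-2}}}$ times a polynomial (Theorem 3.4). The first factor is $2^{v^{o(1)}}$ when $s=o(\log v)$. Under the randomized Exponential Time Hypothesis, the divisor $2^{k-2}$ cannot be replaced by $2c_k$. Under this hypothesis, then, the dependence on $s$ is doubly exponential, and the top exponent is $s/2^{k+O(\log k)}$.

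The reduction builds on the private circuits of Ishai, Sahai, and Wagner [14], in which any $k$ wires reveal nothing about a secret. Such circuits can be driven by random seeds of logarithmic length [13, 9]. That still leaves polynomially many seeds, and each would produce a solution. Our main new step is to let the circuit *verify privately that its own seed belongs to a list of logarithmically many seeds*.

A doubly exponential bound of similar shape is known for covering the edges of a graph by $s$ cliques [10, 4]. There, the graph may have many cliques besides those of the cover. Here, $s$ counts all solutions, and only one is requested.

### 1.3 Structure identification and counts

Dechter and Pearl [5] asked for the complexity of deciding whether a relation is the join of its $k$-ary projections. The problem is coNP-complete for bi-valued relations when $k\ge3$, and for tri-valued relations when $k\geq2$ [8]; for the Boolean case see also [15]. Tate and Grochow [20] have recently studied it as a reconstruction problem for sets of strings. In Section 4 we show that it remains coNP-complete for relations with $v$ columns and at most $c_k\log v$ rows. We also give a doubly exponential algorithm and, under the Exponential Time Hypothesis, a corresponding lower bound.

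In Section 5 we label each tuple of a minimal network with the number of solutions extending it. All solutions can then be listed in time $2^s$ times a polynomial, so the hard instances above become easy. Section 6 discusses the results, and the main construction is given in Appendix A.

## 2. Preliminaries and basic definitions

Logarithms are binary. The arity $k\ge2$ is fixed, and polynomials may depend on it.

**Networks.** All networks are complete. Thus a $k$-ary network $N$ has a set of variables with finite domains and, for each nonempty set $W$ of at most $k$ variables, an explicitly listed relation $N_W$. We write $|N|$ for its size. A *solution* is a full assignment $t$ whose restriction $t[W]$ lies in $N_W$ for all $W$. The set of solutions is $sol(N)$. A network or relation is *bi-valued* or *tri-valued* if all its values lie in $\{0,1\}$ or $\{0,1,2\}$, respectively.

**Projections and minimality.** As in [8], $\Pi_{S_k}(\rho)$ is the network of all projections of a relation $\rho$ to at most $k$ variables. A network $N$ is *minimal* if $N=\Pi_{S_k}(sol(N))$. Every network of the form $\Pi_{S_k}(\rho)$ is minimal. A relation $\rho$ is *$k$-decomposable* if $sol(\Pi_{S_k}(\rho))=\rho$.

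**Circuits and hypotheses.** A circuit is a Boolean circuit with one output and gates of fan-in at most two. Its *nodes* are its inputs and gates, and its *models* are the inputs it accepts.

The Exponential Time Hypothesis (ETH) says that, for some $\varepsilon>0$, 3SAT with $n$ atoms cannot be decided in time $O(2^{\varepsilon n})$. The *randomized ETH* also excludes bounded-error algorithms. By the Sparsification Lemma [12], $n$ may be replaced by the number of atoms plus clauses.

**Proposition 2.1** ([21, 2, 12]). *Consider the task of finding the model of a circuit that has $n$ nodes and exactly one model. It cannot be done in polynomial time unless NP = RP, or in time $2^{o(n)}$ unless the randomized ETH fails.*

The first statement is the theorem of Valiant and Vazirani. For the second, [2] shows that a subexponential algorithm for 3SAT instances with at most one model refutes the randomized ETH. Sparsification reduces these to instances of linear size without adding models.

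## 3. The complexity of computing one of few solutions

### 3.1 The Few-Solutions Lemma

**Lemma 3.1** (Few-Solutions Lemma). *For each fixed $k\ge2$ there is a deterministic polynomial-time transformation with the following properties. Given a circuit $C$ with $n$ nodes, $n$ sufficiently large, it produces an integer $1\le m\le c_k\log n$ and a $k$-ary network $N_C$ with at least $n$ variables. The network is bi-valued if $k\ge3$ and tri-valued if $k=2$. Moreover:*

1. *$sol(N_C)$ is a disjoint union of relations $\rho_x$, one for each model $x$ of $C$, and each $\rho_x$ has exactly $m$ tuples.*
2. *$\Pi_{S_k}(\rho_x)=N_C$ for every model $x$.*
3. *Given $C$, one can compute in polynomial time $\rho_x$ from $x$, and $x$ from any tuple of $\rho_x$.*

The proof is in Appendix A. We explain the idea here.

The value of each node of $C$ is a *secret*, which is split into $2k+1$ bits summing to it modulo 2. Further variables check the gates on these bits, in such a way that any $k$ variables reveal nothing about the secrets. All the random bits needed are linear forms in a *seed* $h$ of $O(\log n)$ bits. Every pattern that can appear on $k$ variables appears for at least a fraction $2^{-k-6}$ of the seeds. A list $R_1,\dots,R_m$ of logarithmically many seeds therefore produces all patterns.

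It remains to forbid the other seeds. We introduce bits $e_1,\dots,e_m$, exactly one of which is 1, and require that $e_j=1$ imply $h=R_j$. These bits must not be variables of the network, since fixing $e_j=1$ would fix all the random bits and expose the secrets. We therefore treat them as further secrets, protected by the very seed they select.

This circularity is harmless. Any $k$ variables take part in checking the implication for at most $k$ indices $j$. As far as these variables are concerned, each of the other $m-k$ seeds can be chosen freely.

### 3.2 Intractability

**Theorem 3.2.** *Fix $k\ge2$. Consider minimal $k$-ary networks $N$ with $v$ variables and $s$ solutions, where $1\le s\le c_k\log v$, that are bi-valued if $k\ge3$ and tri-valued if $k=2$. A solution to such a network cannot be computed*

1. *in polynomial time, unless NP = RP;*
2. *in time $2^{2^{s/(2c_k)}}\cdot\mathrm{poly}(|N|)$, unless the randomized ETH fails.*

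*Both statements hold even if $s$ is given with the input.*

**Proof.** Let $C$ have $n$ nodes and exactly one model $x$. By Lemma 3.1, $N_C$ is minimal and has exactly $s=m\le c_k\log n\le c_k\log v$ solutions. Any one of them yields $x$. An algorithm as in (1) would thus find $x$ in polynomial time. An algorithm as in (2) would find it in time $2^{\sqrt n}\,\mathrm{poly}(n)$. Now apply Proposition 2.1. ∎

**Remark.** Randomness enters only through Proposition 2.1. By Lemma 3.1, nonempty minimal networks can be solved in time polynomial in $|N|+s$ if and only if satisfiable circuits can be solved in time polynomial in their size and number of models. For the "if" direction, use a circuit that recognizes the solutions of $N$.

### 3.3 A nearly matching algorithm

The next lemma adapts the twin-reduction rule for clique covers [10].

Let $\rho$ be a nonempty relation. An *entry* is a pair $(X,a)$ such that $t[X]=a$ for some $t\in\rho$. Its *support* is the set of all such $t$. Let $\kappa(\rho)$ be the number of distinct supports, so that $\kappa(\rho)\le 2^{|\rho|}-1$.

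**Lemma 3.3.** *Given only $B=\Pi_{S_2}(\rho)$, one can compute $\kappa(\rho)$ in polynomial time, and list $sol(B)$ in time $2^{\kappa(\rho)}\,\mathrm{poly}(|B|)$.*

**Proof.** Different entries of one variable have different supports. For $X\ne X'$, the support of $(X,a)$ is contained in that of $(X',b)$ exactly when $(a,b)$ is the only tuple of $B_{\{X,X'\}}$ with $X$-value $a$. We can thus compute the classes of entries with equal support.

The same criterion shows that a solution of $B$ using one entry of a class uses all of them. It therefore suffices to test all unions of classes. ∎

Now let $N=\Pi_{S_k}(\rho)$. A *selection* $\alpha$ is the empty assignment or a tuple of some $N_U$ with $|U|\le k-2$. Let $\rho^\alpha$ be the set of tuples of $\rho$ extending $\alpha$; it is nonempty. The binary network $\Pi_{S_2}(\rho^\alpha)$ can be computed from $N$: its relation on $T$ is the projection to $T$ of those tuples of $N_{U\cup T}$ that extend $\alpha$.

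**Theorem 3.4.** *For fixed $k\ge2$, a solution to a minimal $k$-ary network $N$ with $s\ge1$ solutions can be computed in time*
$$2^{2^{s/2^{k-2}}}\cdot\mathrm{poly}(|N|).$$
*The domains are arbitrary, and $s$ need not be known.*

**Proof.** Let $\rho=sol(N)$. If $|\rho^\alpha|\ge2$, some variable is not constant on $\rho^\alpha$. Extending $\alpha$ by its least frequent occurring value leaves at most half of the tuples. Doing this at most $k-2$ times, starting from the empty assignment, gives a selection with
$$|\rho^\alpha|\le\max\{1,s/2^{k-2}\},\qquad\text{and hence}\qquad\kappa(\rho^\alpha)\le2^{s/2^{k-2}}.$$

The algorithm computes $\kappa(\rho^\alpha)$ for all selections and picks one with the smallest value. It then lists $sol(\Pi_{S_2}(\rho^\alpha))$ by Lemma 3.3 and tests each member against $N$. The list contains $\rho^\alpha$, so a solution is found. ∎

## 4. Structure identification for relations with few tuples

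**Theorem 4.1.** *Fix $k\ge2$, and consider the problem of deciding whether a relation $\rho$ with $v$ variables and $s\geq1$ tuples is $k$-decomposable.*

1. *It can be solved in time $2^{2^{s/2^{k-2}}}$ times a polynomial in the size of $\rho$.*
2. *It is coNP-complete even if $s\le c_k\log v$ and $\rho$ is bi-valued (for $k\ge3$) or tri-valued (for $k=2$).*
3. *Under ETH, the instances in (2) cannot be decided in time $2^{2^{s/(2c_k)}}$ times a polynomial.*

**Proof.** *The algorithm.* We use Littlestone's halving argument [17]. Let $N=\Pi_{S_k}(\rho)$. For each selection $\alpha$, form the *plurality tuple* of $\rho^\alpha$, which gives each variable a most frequent value in $\rho^\alpha$. These tuples are candidates. Whenever $|\rho^\alpha|\le s/2^{k-2}$, all solutions of $\Pi_{S_2}(\rho^\alpha)$ are candidates too. By Lemma 3.3, the candidates can be listed within the stated time.

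We claim that every $t\in sol(N)$ is a candidate. Suppose that $t$ is none of the plurality tuples. Start with the empty selection $\alpha$, and repeat the following step $k-2$ times: choose a variable $X$ on which $t$ differs from the plurality tuple of $\rho^\alpha$, and extend $\alpha$ by $X=t[X]$. The result is a selection because $t$ solves $N$, and each step at least halves $|\rho^\alpha|$. At the end, $|\rho^\alpha|\le s/2^{k-2}$.

Let $U$ be the set of variables of $\alpha$. Since $t[U\cup T]\in N_{U\cup T}$ for every set $T$ of one or two variables, $t$ solves $\Pi_{S_2}(\rho^\alpha)$. This proves the claim. It remains only to test whether some candidate outside $\rho$ solves $N$.

*Membership in coNP.* A tuple of $sol(N)\setminus\rho$ certifies that $\rho$ is not $k$-decomposable.

*Hardness.* Given a 3SAT instance $\phi$, build a circuit $C$ of linear size whose models are the all-zero input and the inputs $(1,y)$ with $y$ satisfying $\phi$. Use Lemma 3.1 to compute the relation $\rho_0$ of the all-zero model. Then $\Pi_{S_k}(\rho_0)=N_C$, and $sol(N_C)=\rho_0$ exactly when $\phi$ is unsatisfiable. This proves (2).

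If $C$ has $n$ nodes, an algorithm as in (3) would decide $\phi$ in time $2^{\sqrt n}\,\mathrm{poly}(n)$, contrary to ETH. ∎

## 5. Minimal networks with counts

A *counted* minimal network labels each tuple of each relation with the number of solutions that extend it.

The algorithm below is a discrete counterpart of the method of Diakonikolas and Kane [6]. They use moments to find low-degree polynomials that nearly vanish on a small hidden set, and then cover the near-zeros of these polynomials.

**Theorem 5.1.** *Fix $k\ge2$ and let $d=\lfloor k/2\rfloor$. Consider counted minimal $k$-ary networks $N$ with $s\ge1$ solutions.*

1. *All solutions can be listed in time $\min\{2^s,(s+1)^{d\,s^{1/d}}\}\cdot\mathrm{poly}(|N|)$.*
2. *For $k\ge3$, under the randomized ETH, a solution cannot be computed in time $2^{o(s^{1/(k+1)})}\cdot\mathrm{poly}(|N|)$, even if $N$ is bi-valued.*

**Proof.** (1) Regard the indicator of the support of each entry as a rational-valued function on $sol(N)$. Since $2d\le k$, the labels give the inner product of any two products of at most $d$ indicators. The linear dependencies among such products form the kernel of their Gram matrix, and so can be computed in polynomial time.

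Choose indicators $\chi_1,\dots,\chi_b$ that form a basis for the span of all indicators, and express the others in this basis. We have $b\le s$. A solution $t$ can be recovered from its *pattern* $(\chi_1(t),\dots,\chi_b(t))$.

For $j\le b$, consider the multilinear polynomials of degree at most $d$ in the first $j$ coordinates that vanish on all patterns of solutions. Let $P_j\subseteq\{0,1\}^j$ be their set of common zeros. Membership in $P_j$ is decidable in polynomial time. Every element of $P_{j+1}$ extends an element of $P_j$, and $P_b$ contains all patterns of solutions. We compute $P_1,\dots,P_b$ successively. For each element of $P_b$ we then recover the values of all indicators and test whether they describe a solution.

Clearly $|P_j|\le2^s$. For the other bound, suppose that $P_j$ shatters a set of $\delta\ge d$ coordinates, that is, takes all $2^\delta$ values on it. The multilinear monomials of degree $d$ in these coordinates are then linearly independent on $P_j$. By the definition of $P_j$, they are also independent on the $s$ patterns of solutions. Hence
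$$(\delta/d)^d\le\binom\delta d\le s.$$
Thus no set of more than $d\,s^{1/d}$ coordinates is shattered. By Sauer's lemma [19], a subset of $\{0,1\}^j$ that shatters no set of more than $\delta$ coordinates has at most $(j+1)^\delta$ elements. Since $j\le s$, the bound follows.

(2) Lemma A.3 turns a circuit with $n$ nodes and exactly one model into a counted bi-valued minimal network with $s\le2n^{k+1}$ solutions, each of which yields the model. Apply Proposition 2.1. ∎

## 6. Summary, discussion, and future research

Under the stated hypotheses, we have obtained the following picture for each fixed arity.

- Logarithmically many solutions suffice to make minimal networks hard to solve, and the dependence on the number of solutions is doubly exponential.
- The same holds for $k$-decomposability in terms of the number of tuples.
- With counts, minimal networks having logarithmically many solutions can be solved in polynomial time.

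The domain sizes in Theorems 3.2 and 4.1 cannot be reduced, because both problems are tractable in the bi-valued binary case [7, 8].

A factor $O(k)$ separates the top exponents in our upper and lower bounds. For $k\ge3$, each relation $\rho_x$ has $n$ columns any $k$ of which show all $2^k$ patterns, namely the columns $w_0$ of Appendix A. For large $n$, the number of rows needed for this property is known to lie between constant multiples of $2^k\log n$ and $k2^k\log n$ [16]. Removing the factor $k$ from our construction would thus settle the order of magnitude for covering arrays, which to our knowledge is open. For counted networks with $k\ge3$, we leave a gap between the exponents $1/(k+1)$ and $1/\lfloor k/2\rfloor$.

We also do not know whether the search problem stays hard when every $k$-tuple of the network extends to exactly one solution.

## Appendix A. Proof of the Few-Solutions Lemma

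In Sections A.1–A.5 we assume $k\ge3$. Arithmetic on bits is over $\mathbb F_2$, constants in $O(\cdot)$ may depend on $k$, and $n$ is sufficiently large. Put
$$m=\lfloor k2^{k+6}\log n\rfloor,\qquad D=\lceil(k+1)\log n\rceil .$$

### A.1 The equations

The unknowns are the *seed bits* $h=(h_1,\dots,h_D)$ and the *secrets*. There is one secret for each node of $C$, and there are further secrets $e_1,\dots,e_m$ and $f_0,\dots,f_m$. We use three groups of equations.

**Circuit equations.** Each gate equals the appropriate multilinear polynomial in its inputs, and the output equals 1.

**Selector equations.** These are $f_0=0$, $f_m=1$, and, for $1\le j\le m$,
$$f_j=f_{j-1}+e_j,\qquad e_jf_{j-1}=0 .$$
They force the sequence $f_0,\dots,f_m$ to change exactly once. Thus they have $m$ solutions, and in the $j$th solution $e_j$ is the only nonzero bit among $e_1,\dots,e_m$.

**Link equations.** For $1\le j\le m$, $1\le i\le D$, and $\epsilon\in\{0,1\}$, the equation $L(j,i,\epsilon)$ is
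$$e_j(h_i+\epsilon)=0 .$$
For now we include both values of $\epsilon$. Half of these equations will be discarded in Section A.4.

Each equation has the form $P=0$, where $P$ is multilinear of degree at most two. It involves at most three unknowns, including at least one secret and at most one seed bit.

### A.2 The wires

A *wire* is a named Boolean function of $(\xi,h)$, where $\xi$ is an arbitrary assignment to the secrets. The seed bits are wires, but the secrets are not.

**Masks.** To create a *mask* $r$ is to introduce a vector $A_r\in\mathbb F_2^D$, to be fixed later, and a *chain* of $D$ wires
$$r^{(i)}=A_{r,1}h_1+\dots+A_{r,i}h_i\qquad(1\le i\le D).$$
We identify $r$ with the last wire of its chain.

**Wires for a secret $w$.** Create masks $w_1,\dots,w_{2k}$ and a wire $w_0=w+w_1+\dots+w_{2k}$. The wires $w_0,\dots,w_{2k}$ are the *shares* of $w$.

**Wires for an equation $P=0$.** Replace each secret in $P$ by the sum of its shares, and expand. This gives a sum of at least $2k+1$ monomials of degree at most two in shares and seed bits. For each monomial $\mu$, create $k-3$ masks $u_1,\dots,u_{k-3}$ and a new wire
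$$\mu+u_1+\dots+u_{k-3}.$$
This wire and the $k-3$ masks are the *pieces* of $\mu$. Their sum is $\mu$.

Let $p_1,\dots,p_g$ be all the pieces of the equation, so that $g>k$. We add them by the standard pairwise masking protocol [3, 14]. For $1\le a<b\le g$ create a mask $z_{ab}=z_{ba}$, and put
$$q_a=p_a+\sum_{b\ne a}z_{ab}.$$
Create new wires for the successive partial sums of each $q_a$, and for those of $q_1+\dots+q_g$. The last of these is the *test wire* of the equation. Its value is $P(\xi,h)$.

Every wire other than the seed bits and the shares $w_0$ comes with a *rule* that computes it from at most $k-1$ earlier wires. Let $Y(\xi,h)$ denote the tuple of all wire values. The assignments that obey all rules are precisely the tuples $Y(\xi,h)$, and such a tuple determines $\xi$ and $h$.

There are $O(n+mD)=O(n)$ secrets and equations, and hence $O(n\log n)$ wires.

### A.3 What $k$ wires reveal

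A *window* $W$ is a nonempty set of at most $k$ wires. There are $O((n\log n)^k)$ windows. For a given window we use the following terms.

- $W$ *touches* a secret or an equation if it contains a wire created for it. This includes the wires in the chains of its masks.
- A secret is *relevant* if it is touched or occurs in a touched equation. A mask is *relevant* if it was created for a relevant secret or a touched equation.
- A relevant mask is *open* if $W$ contains a wire of its chain, and *closed* otherwise.

There are $O(1)$ relevant secrets and masks. The restriction $Y_W(\xi,h)$ depends only on $h$ and the relevant secrets.

Let $G_W$ be the space of linear forms in $h$ generated by the seed bits and chain wires in $W$, the open masks, and the seed bits occurring in touched equations.

**Lemma A.1.** *Vectors $A_r$ can be found in polynomial time such that, for every window $W$, the closed masks are linearly independent modulo $G_W$.*

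**Proof.** A violation consists of a window, a nonempty set of its closed masks, and a subset of the $O(1)$ generators of $G_W$, such that the chosen forms sum to zero. There are $O((n\log n)^k)<2^D$ potential violations.

If the vectors are chosen independently and uniformly, each violation has probability $2^{-D}$, because the generators do not depend on the vectors of closed masks. So the expected number of violations is below 1. Fix the bits of the vectors one at a time without increasing this expectation. Each violation is a linear system in these bits, so the conditional probabilities can be computed by Gaussian elimination. ∎

Fix such vectors from now on.

**Lemma A.2.** *For each window $W$ one can compute in polynomial time a probability distribution $\lambda_W$ on $\{0,1\}^W$ with the following properties.*

1. *If $(\xi,h)$ satisfies the equations touched by $W$, then $Y_W(\xi,h)$ lies in the support of $\lambda_W$.*
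2. *If $\xi$ is such that $(\xi,h)$ satisfies these equations for every $h$, then $Y_W(\xi,h)$ has distribution $\lambda_W$ for uniform $h$.*
3. *Every tuple in the support has probability at least $2^{-k-6}$.*

**Proof.** Each wire of $W$ *marks* at most one piece, as follows.

- If the wire is a piece, or lies in the chain of a mask that is a piece, it marks that piece.
- If it is a partial sum of $q_a$, or lies in the chain of $z_{ab}$ with $a<b$, it marks $p_a$.
- Otherwise it marks nothing.

A share is *visible* if it belongs to $W$, is an open mask, or occurs in a monomial that has a marked piece. Each wire accounts for at most two visible shares. Hence every secret has an invisible share.

A monomial is *exposed* if all its $k-2$ pieces are marked. At most $k/(k-2)\le3$ monomials are exposed.

Let $\gamma(h)$ be the list of values of the generators of $G_W$. It includes the seed bits of all touched equations. Fix $\xi$ and an attainable value $\gamma$ for which these equations hold, and let $h$ be uniform subject to $\gamma(h)=\gamma$. By Lemma A.1, the closed masks are independent uniform bits.

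We reveal four groups of bits in order. A bit is called *fresh* if it is uniform and independent of all bits revealed before it.

*Step 1: the visible shares.* Open masks are given by $\gamma$, and closed masks are fresh. If $w_0$ is visible, then some $w_l$ with $l\ge1$ is invisible and therefore closed. This mask makes $w_0$ fresh.

*Step 2: the marked pieces.* Those that are masks are given by $\gamma$ or are fresh. Now consider a marked piece $\mu+u_1+\dots+u_{k-3}$. If $\mu$ is exposed, the piece is determined by $\gamma$ and bits already revealed. Otherwise some $u_l$ is unmarked and therefore closed. This mask is independent of all relevant shares, and it makes the piece fresh.

*Step 3: the masks $z_{ab}$ for which $p_a$ or $p_b$ is marked.* These are given by $\gamma$ or are fresh. If $p_a$ is marked, all partial sums of $q_a$ are now known.

*Step 4: the remaining $q_a$ of each touched equation.* Let $J$ be the set of indices of its unmarked pieces. It is nonempty since $g>k$. The masks $z_{ab}$ with $a,b\in J$ are closed, and are independent of all pieces of touched equations and all bits revealed so far. The linear map sending these masks to
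$$\Big(\sum_{b\in J\setminus\{a\}}z_{ab}\Big)_{a\in J}$$
has as its image all vectors with coordinate sum zero. Moreover, $q_1+\dots+q_g=0$ because the equation holds. Hence $(q_a)_{a\in J}$ is uniform subject to
$$\sum_{a\in J}q_a=\sum_{a\notin J}q_a,$$
and the right-hand side is already known.

Every wire of $W$ is a sum of revealed bits and coordinates of $\gamma$. Thus $Y_W(\xi,h)$ is distributed as $F_W(\gamma,\eta)$, where $\eta$ consists of $O(1)$ uniform bits and $F_W$ is the explicit map described by the four steps. This map does not depend on $\xi$. Each of its coordinates is a linear form in $(\gamma,\eta)$ plus a sum of exposed monomials. These monomials have at most six factors in total, and each factor is a coordinate of $(\gamma,\eta)$.

Define $\lambda_W$ as the distribution of $F_W(\gamma(h),\eta)$ for independent uniform $h$ and $\eta$. It can be computed by enumeration, since $2^D\le2n^{k+1}$. Property (1) follows by conditioning on the value $\gamma(h)$ of the given seed. Property (2) follows by averaging over $\gamma$.

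For (3), take a pair $(h,\eta)$ that produces a given tuple. Every pair that agrees with it on the at most six factors and the at most $k$ linear forms produces the same tuple. These pairs form an affine subspace of codimension at most $k+6$. ∎

### A.4 The list of seeds and the network

A *demand* is a triple $(W,\alpha,y)$. Here $W$ is a window, $\alpha$ is in the support of $\lambda_W$, and $y$ is an assignment to the relevant node secrets that satisfies the touched circuit equations. There are $O((n\log n)^k)<n^{k+1}$ demands.

An index $j$ is *free* for $W$ if $W$ touches no equation $L(j,\cdot,\cdot)$. At least $m-k$ indices are free. Let $\xi_{y,j}$ extend $y$ by the $j$th solution of the selector equations, and by zeros on the other node secrets. A list $R_1,\dots,R_m\in\mathbb F_2^D$ *meets* the demand if
$$Y_W(\xi_{y,j},R_j)=\alpha\quad\text{for some free } j.$$

*Fact 1: A list meeting all demands can be found in polynomial time.*

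Let $j$ be free. Every touched link equation has a factor $e_{j'}$ with $j'\ne j$, and this factor vanishes under $\xi_{y,j}$. So $(\xi_{y,j},h)$ satisfies all touched equations for every $h$. By Lemma A.2, a uniform $R_j$ gives $\alpha$ with probability $\lambda_W(\alpha)\ge2^{-k-6}$. A list of independent uniform seeds therefore misses the demand with probability at most
$$\exp\big(-(m-k)2^{-k-6}\big)\le \exp(1-k\log n)\le n^{-(k+1)}.$$
The last step holds for large $n$ because $k/\ln2>k+1$.

The expected number of missed demands is thus below 1. Choose $R_1,R_2,\dots$ in turn, each time trying all $2^D$ values and minimizing the conditional expectation. A demand not yet met contributes $(1-\lambda_W(\alpha))^\ell$ to this expectation, where $\ell$ is the number of its free indices still to be processed. This takes polynomial time and proves Fact 1.

Fix such a list. Discard each equation $L(j,i,\epsilon)$ with $\epsilon\ne R_{j,i}$, together with the wires created for it. No remaining rule mentions a discarded wire. The remaining link equations say that $e_j=1$ implies $h=R_j$.

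The variables of $N_C$ are the remaining wires, of which there are at least $n$. The relation on a window $W$ consists of the tuples in the support of $\lambda_W$ that obey every rule whose wires all lie in $W$, and give the value 0 to every test wire in $W$.

For a model $x$ of $C$, let $\xi^{x,j}$ consist of the node values on input $x$ and the $j$th solution of the selector equations. With $Y$ restricted to the remaining wires, put
$$\rho_x=\{Y(\xi^{x,j},R_j)\mid 1\le j\le m\}.$$
Each of these tuples determines $x$ and $j$ through its shares. So the relations $\rho_x$ are disjoint and have $m$ tuples each, and statement (3) of Lemma 3.1 holds.

*Fact 2: $sol(N_C)$ is the union of the relations $\rho_x$.*

Each rule involves at most $k$ wires. A solution therefore obeys all rules and has the form $Y(\xi,h)$. Its test wires vanish, so $(\xi,h)$ satisfies all remaining equations. This means that $\xi=\xi^{x,j}$ and $h=R_j$ for some model $x$ and some $j$.

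Conversely, such a tuple obeys the rules and has vanishing test wires. A window of $N_C$ touches only remaining equations, so Lemma A.2(1) shows that the tuple is a solution.

*Fact 3: $\Pi_{S_k}(\rho_x)=N_C$ for every model $x$.*

One inclusion follows from Fact 2. For the other, let $\alpha$ belong to the relation on $W$, and let $y$ be the values of the relevant nodes on input $x$. The demand $(W,\alpha,y)$ is met at some index $j$. As $\xi_{y,j}$ and $\xi^{x,j}$ agree on the relevant secrets, $Y_W(\xi^{x,j},R_j)=\alpha$.

This proves Lemma 3.1 for $k\ge3$.

### A.5 The variant with counts

**Lemma A.3.** *Fix $k\ge3$. A circuit with $n$ nodes, $n$ sufficiently large, and exactly one model can be transformed in polynomial time into a counted bi-valued minimal $k$-ary network with between $1$ and $2n^{k+1}$ solutions. The model can be computed in polynomial time from any solution.*

**Proof.** Carry out Sections A.1–A.3 with only the node secrets and the circuit equations, and define the relations as in Section A.4. Let $\xi$ be the node values under the unique model. As in Fact 2, the solutions are the $2^D$ tuples $Y(\xi,h)$ with $h\in\mathbb F_2^D$, and each yields $\xi$.

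By Lemma A.2(2), a tuple $\alpha$ on $W$ is extended by exactly $2^D\lambda_W(\alpha)$ solutions. Hence the network is minimal, and its labels can be computed without knowing $\xi$. ∎

### A.6 The binary case

Let $N$ be the network constructed above for arity 4. Its value of $m$ is at most $4096\log n=c_2\log n$. We convert $N$ into a tri-valued binary network $N'$.

For each set $T$ of one or two variables of $N$ and each map $\varphi:\{0,1\}^T\to\{0,1,2\}$, introduce a variable $Z_{T,\varphi}$. Its unary relation is $\varphi(N_T)$. The relation between $Z_{T,\varphi}$ and $Z_{T',\varphi'}$ is
$$\big\{\big(\varphi(\beta[T]),\varphi'(\beta[T'])\big)\;\big|\; \beta\in N_{T\cup T'}\big\}.$$
An assignment $t$ to the variables of $N$ induces an assignment $\hat t$ with $\hat t[Z_{T,\varphi}]=\varphi(t[T])$. The map $t\mapsto\hat t$ is injective and sends solutions of $N$ to solutions of $N'$.

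We show that every solution $\theta$ of $N'$ arises in this way. Put $t[X]=\theta[Z_{\{X\},\mathrm{id}}]\in\{0,1\}$. The constraints involving $Z_{\{X\},\mathrm{id}}$ force $\theta$ and $\hat t$ to agree on all variables $Z_{\{X\},\varphi}$. For $T=\{X,X'\}$, define
$$\psi_T(\beta)=\begin{cases}0&\text{if }\beta[X]\ne t[X],\\ 1&\text{if }\beta[X]=t[X]\text{ and }\beta[X']\ne t[X'],\\ 2&\text{if }\beta=t[T].\end{cases}$$
The constraints with $Z_{\{X\},\mathrm{id}}$ and $Z_{\{X'\},\mathrm{id}}$ exclude the values 0 and 1, so $\theta[Z_{T,\psi_T}]=2$. This value in turn forces $\theta[Z_{T,\varphi}]=\varphi(t[T])$ for all $\varphi$. Hence $\theta=\hat t$.

The unary constraints on $Z_{\{X\},\mathrm{id}}$ and $Z_{T,\psi_T}$ show that $t$ satisfies the unary and binary constraints of $N$. Any set of three or four variables is a union $T\cup T'$ of two pairs. The values $(2,2)$ are allowed on $Z_{T,\psi_T}$ and $Z_{T',\psi_{T'}}$ only if $t[T\cup T']\in N_{T\cup T'}$. Thus $t$ solves $N$.

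The map $t\mapsto\hat t$ is therefore a bijection from $sol(N)$ to $sol(N')$, computable in polynomial time in both directions. Statements (1) and (3) of Lemma 3.1 follow for the images of the relations $\rho_x$. Statement (2) follows because each tuple of $N'$ is induced by a tuple of $N$, which extends to a member of $\rho_x$. ∎
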